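# A Direct Proof of Convergence Rates for Dynamic Covariance Matrices with Homogeneous Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneity pursuit allows a large dynamic covariance matrix to be estimated from a few pooled parameters and functions. Ke, Lian and Zhang (2020) gave convergence rates for such an estimator, with and without pooling. In this paper, we derive both rates from one self-contained argument, keeping their estimator and their moment conditions. We restate two of their assumptions, on the segmentation threshold and on cross-sectional dependence, and add regularity conditions on the factors, knots and innovations. The separation condition needed for pooling confines the dimension to $p=o(n^{1/4})$. Under these conditions, the rate for the pooled estimator holds without logarithmic factors.

## 1 Introduction

### 1.1 Motivation

Factor models are a common way to estimate a large covariance matrix, see Fan et al. (2008). Guo et al. (2017) made them dynamic through single index loadings and GARCH errors. Ke, Lian and Zhang (2020), hereafter KLZ, gave each individual its own index and reduced the number of unknowns by homogeneity pursuit. They find the groups by binary segmentation of sorted estimates, as in Ke et al. (2016) and Lian et al. (2017).

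The main result of KLZ, their Theorem 2, is the convergence rate of the resulting estimator. We know of no proof other than theirs, and we compare with the outline in their Appendix B. That proof occupies six supplementary sections. It analyses the initial and pooled estimators separately, refines both regression rates by profiling, and treats the consistency, score and Hessian of the quasi-likelihood in turn. It also draws on Venkatraman (1992), on existing GARCH asymptotics, and on two results of Guo et al. (2017).

In this paper, we use three observations instead.

1. There are only finitely many types of individual. Pooled least squares is therefore individual least squares with averaged noise, and one argument covers both.
2. Each GARCH criterion lies above a quadratic on the whole parameter space. One such bound handles an initial estimator, and their sum handles the pooled one.
3. For sorted data, a comparison of two chords shows that binary segmentation never cuts a group.

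Apart from textbook facts on B-splines and mixing, everything is proved here. Our assumptions are not literally those printed in KLZ: two are restated and one set of regularity conditions is added. Remarks 2 and 3 in Appendix A give the differences.

### 1.2 The models

Let $X_t$ be a $q$ dimensional factor, $\bar X_t=(1,X_t^T)^T$, and $Y_t=(y_{1t},\dots,y_{pt})^T$, where $q$ is fixed and $p=p_n\to\infty$. The model is
$$y_{it}=\bar X_t^Ta_i(X_{t-1}^T\beta_i)+\epsilon_{it},\qquad |\beta_i|=1,\quad \beta_{i1}>0,$$
with $a_i=(a_{i0},\dots,a_{iq})^T$. Let $\mathcal F_t$ be generated by the factors and errors up to time $t$. The errors are independent of the factors. Given $\mathcal F_{t-1}$, the $\epsilon_{it}$ are centred and uncorrelated, with variances
$$\sigma_{it}^2=\alpha_{i0}+\sum_{j=1}^m\alpha_{ij}\epsilon_{i,t-j}^2+\sum_{j=1}^s\gamma_{ij}\sigma_{i,t-j}^2.\tag{1.1}$$
Write $\vartheta_i$ for the vector of coefficients in (1.1). Each of the collections $\{\beta_{ij}:j\ge2\}$, $\{a_{ij}\}$, $\{\alpha_{ij}\}$ and $\{\gamma_{ij}\}$ falls into a fixed number of unknown groups of equal members.

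The target is
$$\Sigma=\operatorname{cov}(Y_{n+1}\mid\mathcal F_n)=\Phi\,\Sigma_x(X_n)\,\Phi^T+\Sigma_0,\tag{1.2}$$
where $\Phi=(a_{ij}(X_n^T\beta_i))_{i\le p,\,1\le j\le q}$, $\Sigma_x(u)=\operatorname{cov}(X_t\mid X_{t-1}=u)$ and $\Sigma_0=\operatorname{diag}(\sigma^2_{i,n+1})$.

## 2 Estimation procedure

We recall the procedure of KLZ. The estimator $\hat\Sigma$ substitutes the following estimates into (1.2).

### 2.1 Estimation of the $\beta_i$s and $a_i(\cdot)$s

Let $B_1,\dots,B_K$ be the quadratic B-splines with equally spaced knots on an interval $[\hat u_-,\hat u_+]$. They sum to one and are continued outside the interval by their end polynomial pieces. A spline means $\psi=\sum_l\theta_lB_l$ with $\theta_l\in\mathbb R^{q+1}$.

**Stage 1 (Initial Estimation).** For each $i$, minimise $\sum_t\{y_{it}-\bar X_t^T\psi(X_{t-1}^T\beta)\}^2$ over all splines and all unit vectors $\beta$ with positive first coordinate.

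**Stage 2 (Homogeneity Pursuit).** Sort the estimates of the $\beta_{ij}$, $j\ge2$. On a segment $b_1\le\dots\le b_N$, maximise
$$\sqrt{\frac{j(N-j)}N}\;\Big|\frac1{N-j}\sum_{l>j}b_l-\frac1j\sum_{l\le j}b_l\Big|\tag{2.1}$$
over $1\le j<N$. If the maximum exceeds a threshold $\delta$, cut at the maximiser and repeat on both parts. Do the same for the spline coefficients, expressed in the basis $\sqrt K B_l$.

**Stage 3 (Final Estimation).** Minimise the sum of the Stage 1 criteria, with the parameters in each estimated group tied together.

### 2.2 Estimation of $\Sigma_x(\cdot)$

The estimator $\hat\Sigma_x(u)$ is the weighted covariance matrix of the $X_t$, with weights proportional to $k(|X_{t-1}-u|/h)$ for a kernel $k$.

### 2.3 Estimation of $\Sigma_0$

Let $\hat v_{it}(\vartheta)$ solve (1.1) with parameter $\vartheta$ and with the residuals $\hat\epsilon_{it}$ in place of the errors. The presample squares and variances are all set to $\alpha_0$, or all set to $\hat\epsilon_{i1}^2$. The initial estimator minimises
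$$\hat{\mathcal L}_i(\vartheta)=\frac1n\sum_t\Big\{\frac{\hat\epsilon_{it}^2}{\hat v_{it}(\vartheta)}+\log\hat v_{it}(\vartheta)\Big\}$$
over a compact set $\Omega$. Stage 2 is applied to the $\alpha$s and to the $\gamma$s, and $\sum_i\hat{\mathcal L}_i$ is then minimised under the resulting ties. We estimate $\sigma^2_{i,n+1}$ by $\hat v_{i,n+1}(\hat\vartheta_i)$.

## 3 Asymptotic properties

Following KLZ, *overfitting* uses only the initial estimators, and *correct fitting* uses the whole procedure. All minimisers are global. With $|\cdot|$ the Euclidean or Frobenius norm, the loss is
$$\|\hat\Sigma-\Sigma\|_\Sigma^2=p^{-1}|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}|^2 .$$

**Theorem 1 (Overfitting case).** *Let $K\asymp n^{1/5}$ and $h\asymp n^{-1/(4+q)}$. Under (A1)–(A6) in Appendix A,*
$$\|\hat\Sigma-\Sigma\|_\Sigma^2=O_p\big(pn^{-8/5}+p^{-1}n^{-4/(4+q)}\big)+o_p\big(n^{-4/5}\log n\big).$$

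**Theorem 2 (Correct fitting case).** *Let $K\asymp(pn)^{1/5}$ and $h\asymp n^{-1/(4+q)}$. Under (A1)–(A7) in Appendix A, which entail $p=o(n^{1/4})$,*
$$\|\hat\Sigma-\Sigma\|_\Sigma^2=O_p\big((pn)^{-4/5}+p^{-1}n^{-4/(4+q)}\big).$$
*In particular, with probability approaching one,*
$$\|\hat\Sigma-\Sigma\|_\Sigma^2\le Cp(pn)^{-8/5}\log^2n+C(pn)^{-4/5}\log n+Cp^{-1}n^{-4/(4+q)}\log n .$$

**Remark 1.** The last display is the bound in Theorem 2 of KLZ, and Theorem 1 likewise implies the bound in their Theorem 1. Their further statements that the third term can be dropped require $p$ to be at least, rather than at most, of the orders they indicate. We do not consider their Theorem 3, on misspecification.

## 4 Conclusion

Under the conditions of Appendix A, the individual and pooled estimators obey the same inequalities. Pooling divides the variance of the noise term by $p$, and this accounts for the passage from $n^{-4/5}$ to $(pn)^{-4/5}$.

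## Appendix A. Assumptions and notations

Brackets give the corresponding conditions of KLZ. Constants do not depend on $n$ or $i$.

**(A1)** $(X_t,\epsilon_t)$ is strictly stationary, with $\alpha$-mixing coefficients $\alpha(l)\le Cp\rho^l$ for some $\rho<1$. The factors form a bounded Markov chain whose law does not depend on $n$. Each $X_t^T\beta_i$ has a density bounded above and away from zero on its support, a compact interval. [C1, C7]

**(A2)** The group values do not depend on $n$, and every group has at least $cp$ members. The $a_{ij}$ are twice continuously differentiable, and are extended as such to $\mathbb R$. If $q\ge2$, no vector $a_i$ is constant on the support of its index. [C3, C5; the last sentence follows from C4]

**(A3)** $E(X_t\mid X_{t-1}=u)$ and $E(X_tX_t^T\mid X_{t-1}=u)$ are twice continuously differentiable. The kernel is a symmetric Lipschitz density with bounded support. [C7, C12]

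**(A4)** Each GARCH process is strictly stationary. Its innovations $\nu_{it}=\epsilon_{it}/\sigma_{it}$ are i.i.d. and independent of its past, and $E\sigma_{it}^{2d}+E|\nu_{it}|^{2d}\le C$ for some $d>2$. The compact set $\Omega\subset(0,\infty)^{m+s+1}$ contains each $\vartheta_i$, and $\sum_j\gamma_j<1$ on $\Omega$. The polynomials $\mathcal A_i(z)=\sum_{j\ge1}\alpha_{ij}z^j$ and $\mathcal B_i(z)=1-\sum_j\gamma_{ij}z^j$ have no common root. Finally,
$$\textstyle\sum_{j}E|\operatorname{cov}(\nu_{it}^2,\nu_{jt}^2\mid\mathcal F_{t-1})|\le C.\tag{A.1}$$
[C8–C11]

**(A5)** $p=O(n^b)$ with $b<\min(d/2-1,1)$. [C13]

**(A6)** The following regularity conditions hold.

- (i) $X_t$ has a density that is positive and locally Lipschitz on an open set $\mathcal U$ of probability one, and $\Sigma_x(u)\succeq cI$ on $\mathcal U$.
- (ii) The indices have a common support $[u_-,u_+]$, and $\hat u_\pm-u_\pm=O_p(r_n)$, where $r_n=\sqrt{K\log n/n}$.
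- (iii) $E|\nu_{it}^2-1|\ge c$.

**(A7)** Let $a_{(1)},a_{(2)},\dots$ be the distinct functions and $\xi_1,\dots,\xi_K$ the Greville points (knot averages) for $[u_-,u_+]$. The numbers $K^{-1/2}a_{(j)}(\xi_l)$ are distinct. If $\Delta$ is the smallest gap within this list or within the group values of the $\beta$s, $\alpha$s or $\gamma$s, then $r_n\ll\delta/\sqrt p\ll\Delta$. [C6]

**Remark 2.** Apart from weakenings, there are three changes from the list of KLZ.

- Their (C9) asks for absolute moments of products of the $\nu_{it}^2-1$ to be summable over lags. This fails for i.i.d. innovations with non-constant square, so we use the covariance version (A.1).
- Condition (A7) puts $\delta$ on the scale of (2.1), which multiplies a difference of group means by a factor of order $\sqrt p$. The coefficients in (A7) differ from the projection coefficients of KLZ by $O(K^{-2})=o(\Delta)$.
- Condition (A6) is not in their list, and we do not prove the theorems without it. Part (i) gives the kernel estimator its $O(h^2)$ bias and separates loadings from intercepts. In part (ii), the common support ensures that every coefficient sorted in Stage 2 is determined by the data, and the rate concerns pilot estimates that KLZ leave unspecified. Part (iii) is a uniform nondegeneracy condition on $\nu_{it}^2$.

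**Remark 3.** The scaling $\sqrt KB_l$ is the one implicit in Appendix B of KLZ, where Euclidean errors of coefficients have the order of $L^2$ errors of functions. On this scale, at least $K$ distinct coefficients lie in an interval of length $O(K^{-1/2})$. Hence $\Delta=O(K^{-3/2})$, and $r_n\ll\Delta$ forces $K^4\log n=o(n)$. The restriction on $p$ thus comes from the separation condition itself.

The proof uses this restriction only through (B.1) below. If Stage 2 and (A7) use the unscaled basis, Theorem 2 holds whenever (B.1) does, for example for all $b<2/3$ when $d\ge5$.

**Notation.** We write $U\lesssim V$ for $U\le CV$, and "w.h.p." for "with probability approaching one, simultaneously over all indices and parameters shown". Sums over $t$ run from $1$ to $n$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ are the empirical norm and inner product. The whole factor sequence is denoted by $X$. Individuals with the same $(\beta_i,a_i,\vartheta_i)$ form a *type*; by (A2), the types come from a fixed finite list.

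Enlarge $\rho<1$ so that the $j$th coefficient of $1/(1-\sum_l\gamma_lz^l)$ is $O(\rho^{2j})$, uniformly on the convex hull $\bar\Omega$ of $\Omega$. Put
$$L=\lceil\log^2n\rceil,\qquad M=(pn)^{1/d}\log n,\qquad H_{it}=1+\sum_{j\ge0}\rho^j\epsilon_{i,t-j}^2 .$$
Then $\epsilon_{it}^2+\sigma_{it}^2\lesssim H_{it}$ and $EH_{it}^d\lesssim1$.

## Appendix B. Proofs of Theorem 1 and Theorem 2

In both theorems $n^{1/5}\lesssim K\lesssim n^{1/4}$, and $(1+b)/d<1/2$ by (A5). We can therefore fix $\kappa\in(0,1/10)$ such that, for large $n$,
$$2+4\kappa<d,\qquad M^{2+4\kappa}\le n^{1-\kappa},\qquad K^2(K+M)\le n^{1-5\kappa}.\tag{B.1}$$

### B.1 Two standard inequalities

**Lemma 1.** *Let $Z_t$ be a function of the factors and errors at times $t-L,\dots,t$, with $|Z_t|\le B$ and $\sum_tE|Z_t|\le\mu$. For any $\eta,A>0$, outside an event of probability $O(n^{-A})$,*
$$\Big|\sum_t(Z_t-EZ_t)\Big|\le\mu/\log n+n^\eta B.$$

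*Proof.* Take $B=1$ and split the times into residue classes modulo $2L$. Expand the $2j$th moment of the centred sum over one class. By the inequality $|\operatorname{cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$ (Ibragimov, 1962), each term factorises over distinct times up to $O(\alpha(L))$, and $n^{2j}\alpha(L)\to0$.

A factorised term vanishes unless each time occurs at least twice, so the moment is $\lesssim(1+\mu)^j$. For large $j$, Markov's inequality bounds the whole sum by $2Ln^{\eta/4}(1+\mu)^{1/2}$ with the required probability. This is at most $\mu/\log n+n^\eta$. ∎

The next lemma rests on the exponential supermartingale of Bercu and Touati (2008).

**Lemma 2.** *Let $Z_t$ be square integrable martingale differences and $V=\sum_t\{Z_t^2+E(Z_t^2\mid\text{past})\}$. For any $A>0$, outside an event of probability $O(n^{-A})$, either $V>n^A$ or*
$$\Big(\sum_tZ_t\Big)^2\lesssim(V+n^{-A})\log n.$$

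*Proof.* Since $e^{x-x^2/2}\le1+x+x^2/2$, we have $E\exp(\lambda\sum_tZ_t-\lambda^2V/2)\le1$. Apply Markov's inequality to the $O(\log n)$ values $\lambda=\pm2^j$ with $n^{-A}\le2^j\le n^A$. Then choose $|\lambda|$ within a factor two of $\{\log n/(V+n^{-A})\}^{1/2}$. ∎

As $A$ is arbitrary, both lemmas hold simultaneously for polynomially many sums. By passing to a net, they also hold uniformly over a bounded parameter of fixed dimension, provided the summands are w.h.p. $n^C$-Lipschitz in it. All families below are of this kind, and $V$ is always polynomially bounded w.h.p.

Given polynomially many $X$-measurable weight vectors $w\in[0,1]^n$, we have w.h.p.
$$\max_{1\le t\le n+1}H_{it}\le M,\qquad\frac1n\sum_tH_{it}^{2+4\kappa}\lesssim1,\qquad\sum_tw_tH_{it}\lesssim\sum_tw_t+n^\kappa M.\tag{B.2}$$
The first bound is Markov's inequality, which also shows that lags beyond $L$ contribute less than one to every $H_{it}$. For the others, drop those lags, cap $H_{it}$ at $M$, and apply Lemma 1 conditionally on $X$.

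### B.2 Least squares

Write $f_t(\beta,\psi)=\bar X_t^T\psi(X_{t-1}^T\beta)$ and $f_i=f(\beta_i,a_i)$. By (A6)(i),
$$E(\bar X_t\bar X_t^T\mid X_{t-1})\succeq cI.\tag{B.3}$$

We use the following spline facts (DeVore and Lorentz, 1993, Chapter 5). Within distance $1/K$ of the knot interval, the $B_l$ are bounded, $O(K)$-Lipschitz and supported on intervals of length $O(1/K)$. Over the knot interval, $\int|\sum_l\theta_lB_l|^2\asymp|\theta|^2/K$. Taking the values at the Greville points as coefficients reproduces linear functions.

Let $\theta_{il}^*$ be the values of $a_i$ at the Greville points of the knots actually used. By Taylor's theorem, $\psi_i^*=\sum_l\theta_{il}^*B_l$ is within $O(K^{-2})$ of $a_i$ on the enlarged interval. These coefficients respect the true ties.

**Lemma 3.** *W.h.p., for every unit vector $\beta$ with positive first coordinate and every spline $\psi$,*
$$|\beta-\beta_i|\lesssim\|f(\beta,\psi)-f_i\|_n+K^{-2}.$$

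*Proof.* We may assume $q\ge2$ and $|\beta-\beta_i|\ge K^{-2}$. For each type, (A2) gives an index $j$ and a closed ball $\mathcal O\subset\mathcal U$, with centre $x_0$ and radius $2r$, on which $|a_{ij}'(x^T\beta_i)|\ge c$. Define the bounded function
$$D(x)=\{a_i(x^T\beta)-a_i(x^T\beta_i)\}/|\beta-\beta_i|.$$
The component of $\beta_i$ orthogonal to $\beta$ has length $|\beta-\beta_i||\beta+\beta_i|/2\ge|\beta-\beta_i|\beta_{i1}/2$. Along this direction $x^T\beta$ is constant, while $D_j$ is monotone on $\mathcal O$ with slope bounded away from zero.

Fix $\ell\asymp1/K$ smaller than half the knot spacing. For $[\tau,\tau+\ell]\subset[x_0^T\beta-r,x_0^T\beta+r]$, put
$$u(x)=(x^T\beta-\tau)/\ell,\qquad\omega(x)=1_{\mathcal O}(x)\{u(1-u)\}_+.$$
For a scalar $\lambda$ and a vector $P$ of quadratic polynomials, consider the quadratic form
$$Q(P,\lambda)=\frac Kn\sum_t\omega\,\big[\bar X_t^T\{P(u)+\lambda D\}\big]^2,$$
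where $\omega$, $u$ and $D$ are evaluated at $X_{t-1}$.

By (B.3), $EQ\gtrsim K\int\omega|P(u)+\lambda D|^2dx$. Integrating first along the direction above gives $EQ\gtrsim\lambda^2$. Since $D$ is bounded, the coefficients of $P$ satisfy $|P|^2\lesssim EQ+\lambda^2$. Thus $EQ$ is uniformly positive definite. Its dimension is fixed, so Lemma 1, applied entrywise with $\mu\asymp n/K$, gives $Q\gtrsim\lambda^2$ w.h.p., uniformly in $(\beta,\tau)$.

We can choose at least $cK$ disjoint intervals $[\tau,\tau+\ell]$ on which $\psi$ is a polynomial. On each, $a_i$ is linear up to $O(K^{-2})$. When $X_{t-1}^T\beta$ lies in that interval, we therefore have
$$f_t(\beta,\psi)-f_{it}=\bar X_t^T\{P(u)+|\beta-\beta_i|D\}+O(K^{-2})$$
for some $P$. Adding the bounds on $Q/K$ over these intervals proves the lemma. ∎

We now treat two problems together: Stage 1, with $I=\{i\}$, and Stage 3 under the true ties, with $I=\{1,\dots,p\}$. Hats denote the minimiser in either problem, and "avg" is the average over $i\in I$.

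Since each group has at least $cp$ members, *the largest squared parameter error over $I$ is at most a constant times the average one*. This includes the first coordinate of $\beta_i$, whose error is at most $|\hat\beta_{i1}^2-\beta_{i1}^2|/\beta_{i1}$.

**Proposition 1.** *There are random variables $R_{it}$, $1\le t\le n+1$, such that w.h.p.*
$$|\hat a_i(X_{t-1}^T\hat\beta_i)-a_i(X_{t-1}^T\beta_i)|\lesssim R_{it},\qquad E(R_{it}^2\mid X)\lesssim K^{-4}+\frac K{n|I|}.$$
*In Stage 1, w.h.p. $R_{it}+|\hat\beta_i-\beta_i|+|\hat\theta_{il}-\theta_{il}^*|\lesssim r_n$. In Stage 3, $R_{it}=R_t$ does not depend on $i$, and $\max_tR_t=o_p(1)$.*

*Proof.* Steps 1 and 3 use the basic inequality of least squares, as in van de Geer (2000).

*Step 1: localisation.* The knots divide the times into cells according to the value of $X_{t-1}^T\beta$. The vector $F=f(\beta,\psi)-f_i$ lies in the span of $f_i$ and the vectors $\big(\bar X_t^TP(X_{t-1})1\{t\in\text{cell}\}\big)_t$, with $P$ of degree at most two. This space has dimension $O(K)$. It depends on $(\beta,\hat u_-,\hat u_+)$ only through the signs of at most $nK$ linear functions. It therefore belongs to an $X$-measurable list of $O((nK)^{q+2})$ spaces.

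Let $\Pi$ be the projection onto one of them. Apply Lemma 2 to an orthonormal basis, and then (B.2) with $w_t=\Pi_{tt}$. W.h.p.,
$$\|\Pi\epsilon_i\|_n^2\lesssim\frac{\log n}n\Big(1+\sum_t\Pi_{tt}H_{it}\Big)\lesssim\frac{(K+n^\kappa M)\log n}n\lesssim n^{-3\kappa}K^{-2}.$$

The criterion divided by $n$ equals $\|\epsilon_i\|_n^2+\|F\|_n^2-2\langle\Pi\epsilon_i,F\rangle_n$. Any point that does at least as well as $(\beta_i,\psi_i^*)_{i\in I}$ therefore has $\operatorname{avg}\|F\|_n^2\lesssim K^{-4}+n^{-3\kappa}K^{-2}$. By Lemma 3, (A6)(ii) and (B.1), we may restrict attention to
$$|\beta-\beta_i|+|\hat u_--u_-|+|\hat u_+-u_+|\le n^{-\kappa}/K.\tag{B.4}$$
The bounds below are uniform over this set.

*Step 2: the Gram matrix.* Let $z_t(\beta)$ have blocks $z_{tl}(\beta)=B_l(X_{t-1}^T\beta)\bar X_t$. For a type $g$, let $z_{gt}^0$ be its value at the true index $\beta_g$ with knots on $[u_-,u_+]$. For a large constant $C$, put
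$$J_{gl}=\{1\le t\le n+1:|X_{t-1}^T\beta_g-\xi_l|\le C/K\}.$$
Both $z_{tl}(\beta)$ and $z_{gtl}^0$ vanish off $J_{gl}$, and they differ by $O(n^{-\kappa})$. For each $g$, every $t$ lies in at least one and boundedly many of these sets.

By Lemma 1, w.h.p. $|J_{gl}|\lesssim n/K$, and the banded matrix $(K/n)\sum_tz_tz_t^T$ is entrywise within $o(1)$ of $K\,Ez_{gt}^0z_{gt}^{0T}$. By (B.3), (A1) and the spline facts, its spectrum lies in a fixed interval $[c,C]$. In particular, the least squares minimum is attained.

*Step 3: the mean square error.* For each type $g$ present in $I$, let $\bar\epsilon_{gt}=|I|^{-1}\sum_{i\in g\cap I}\epsilon_{it}$, with conditional variance $\bar\sigma_{gt}^2$. The errors are uncorrelated, so $E\bar\epsilon_{gt}^2=E\bar\sigma_{gt}^2\lesssim1/|I|$. Define
$$T_l=K^{-2}+\frac Kn\sum_g\Big[\Big|\sum_tz_{gtl}^0\bar\epsilon_{gt}\Big|+\Big\{\sum_{t\in J_{gl},\,t\le n}(\bar\epsilon_{gt}^2+\bar\sigma_{gt}^2)\Big\}^{1/2}\Big],\qquad T^2=\frac1K\sum_lT_l^2.$$
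When $|J_{gl}|\lesssim n/K$, we have
$$E(T_l^2\mid X)\lesssim K^{-4}+K/(n|I|).\tag{B.5}$$
In Stage 1, Lemma 2 and (B.2) also give $T_l\lesssim r_n$ w.h.p. In both stages, Lemma 2 with the $O(n^{-\kappa})$ weights $z_{tl}(\beta)-z_{gtl}^0$ gives
$$\frac Kn\Big|\sum_tz_{tl}(\beta)\bar\epsilon_{gt}\Big|\lesssim T_l.\tag{B.6}$$

Now put
$$F_i=f(\hat\beta_i,\hat a_i)-f(\beta_i,\psi_i^*),\qquad\mathcal D^2=\operatorname{avg}\|F_i\|_n^2,$$
$$\mathcal E=K^{-2}+\max_{i\in I}\big(|\hat\beta_i-\beta_i|+K^{-1/2}|\hat\theta_i-\theta_i^*|\big).$$
We have $F_{it}=z_t(\hat\beta_i)^T(\hat\theta_i-\theta_i^*)+w_{it}$, where
$$w_{it}=f_t(\hat\beta_i,\psi_i^*)-f_t(\beta_i,\psi_i^*)=O(|\hat\beta_i-\beta_i|+K^{-2}).$$
Lemma 3 and Step 2 therefore give $\mathcal E\lesssim\mathcal D+K^{-2}$.

The vector $F_i$ depends only on the type of $i$, so $\operatorname{avg}\langle\epsilon_i,F_i\rangle_n=\sum_g\langle\bar\epsilon_g,F_g\rangle_n$. The spline part of this sum is $O(\mathcal ET)$ by (B.6) and Cauchy–Schwarz. The $w$ part is $O(\mathcal ET\sqrt{\log n/K})$ by Lemma 2. Comparing the criterion with its value at $(\beta_i,\psi_i^*)_{i\in I}$ gives
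$$\mathcal D^2\lesssim K^{-2}\mathcal D+\mathcal ET\lesssim(\mathcal D+T)T.$$
Hence $\mathcal E\lesssim T$.

*Step 4: the pointwise error.* With the $\hat\beta_i$ held fixed, the free coordinates of $\hat\theta-\theta^*$ solve linear normal equations. Scale them by $K/(n|I|)$ and order them by $l$. By Step 2, their matrix $G$ is banded with spectrum in a fixed interval $[c,C]$. Since $y_{it}-f_t(\hat\beta_i,\psi_i^*)=\epsilon_{it}+O(T)$, (B.6) bounds the $l$th block of the right side by $O(T_l+T)$.

In the series $G^{-1}=C^{-1}\sum_j(\mathrm{Id}-G/C)^j$, the $j$th power has bandwidth $O(j)$ and norm at most $(1-c/C)^j$. So $G^{-1}$ decays geometrically away from the diagonal. This fact is in Demko et al. (1984), and Huang (2003) obtains pointwise spline bounds of the present kind. For some $\lambda<1$, it follows that
$$|\hat\theta_{il}-\theta_{il}^*|\lesssim\bar T_l:=T+\sum_j\lambda^{|j-l|}T_j.$$

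Take $R_{it}=\sum_g\sum_{l:\,t\in J_{gl}}\bar T_l$. This sum has boundedly many terms, selected by $X$, so (B.5) gives its second moment. The Stage 1 claim follows from $T_l\lesssim r_n$. In Stage 3, $\max_tR_t\lesssim\sqrt KT=O_p(K^{-3/2})$. ∎

### B.3 Binary segmentation

Venkatraman (1992) located the maxima of the noiseless statistic at change points. For sorted data, one can argue directly with the noisy statistic.

**Lemma 4.** *Suppose the true values form groups of sizes between $cp$ and $Cp$, distinct values are at least $\Delta$ apart, and every estimate has error at most $e$. If $e\ll\delta/\sqrt p\ll\Delta$, then for large $n$ Stage 2 returns exactly these groups, however many there are.*

*Proof.* After sorting, the groups are contiguous and separated by at least $\Delta/2$. Consider a segment of $N$ points made of $G$ whole groups. If $G=1$, (2.1) is $O(\sqrt p\,e)<\delta$. If $G\ge2$, it is $\gtrsim\sqrt p\,\Delta\gg\delta$ at any group boundary. By induction, it remains to show that in this case every maximiser is a boundary.

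Let $\bar b$ be the segment mean, $S(j)=\sum_{l\le j}(\bar b-b_l)\ge0$ and $w(j)=\sqrt{j(N-j)}$. The statistic equals $\sqrt N S(j)/w(j)$. Let $S/w$ attain its maximum $\lambda$ at $j_0$. A fixed fraction of the groups lies at distance $\gtrsim G\Delta$ from $\bar b$, so
$$\lambda\ge\frac2N\max_jS(j)=\frac1N\sum_l|b_l-\bar b|\gtrsim G\Delta.$$

Suppose $j_-<j_0<j_+$, where $(j_-,j_+]$ is a group. The slopes of the chords of $S$ over $[j_-,j_0]$ and $[j_0,j_+]$ differ by at most $2e$. Since $S\le\lambda w$ with equality at $j_0$, this drop in slope is at least the corresponding drop for $\lambda w$. As $w''\le-2/N$,
$$2e\ge\lambda(j_+-j_-)/N\gtrsim\lambda/G\gtrsim\Delta,$$
which is a contradiction. ∎

### B.4 Quasi-likelihood

Write $\hat\epsilon_{it}=\epsilon_{it}+e_{it}$ and $\bar e_{it}=\sum_{j=1}^{\min(t,n)}\rho^{\kappa(t-j)/2}|e_{ij}|$.

**Proposition 2.** *There are random vectors $S_i$ such that, w.h.p., for all $\vartheta\in\Omega$ and all residuals with $\max_t|e_{it}|\le1$,*
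$$\hat{\mathcal L}_i(\vartheta)-\hat{\mathcal L}_i(\vartheta_i)\ge c|\vartheta-\vartheta_i|^2+S_i^T(\vartheta-\vartheta_i)-C(\|e_i\|_n+K^{-2})|\vartheta-\vartheta_i|,\tag{B.7}$$
$$|\hat v_{i,n+1}(\vartheta)-\sigma_{i,n+1}^2|\lesssim H_{i,n+1}^{1+\kappa}\big(|\vartheta-\vartheta_i|+\bar e_{i,n+1}+K^{-2}\big).\tag{B.8}$$
*Moreover, $|S_i|\lesssim\sqrt{\log n/n}$ w.h.p., and $p^{-1}\sum_{i\in g}S_i=O_p(\sqrt{K/(pn)})$ for each type $g$.*

*Proof.* We work on $\bar\Omega$ and on the event (B.2), and suppress $i$ where possible. Let $v_t$ and $\mathcal L$ be $\hat v_t$ and $\hat{\mathcal L}$ computed from the true errors.

*Step 1: removing the residuals.* Unrolling the recursion gives $v_t=c_{t0}+\sum_{j=1}^tc_{tj}\epsilon_j^2$, with $c_{tt}=0$ for $t\ge2$. Here $c_{t0}\asymp1$ has bounded derivatives. For $j\ge1$, $c_{tj}\lesssim\rho^{2(t-j)}$ is a polynomial in $\vartheta$ with nonnegative coefficients and degree at most $t-j+1$. The coordinates of $\vartheta$ are bounded away from zero, so $|\nabla^rc_{tj}|\lesssim(t-j+1)^rc_{tj}$.

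We use the fractional power device of Berkes et al. (2003) and Francq and Zakoïan (2004), in the form
$$c_{tj}(1+\epsilon_j^2)\lesssim\min(v_t,\rho^{t-j}H_t)\lesssim v_tH_t^\kappa\rho^{\kappa(t-j)}.$$
Also $|\hat\epsilon_j^2-\epsilon_j^2|\le2|e_j|(1+\epsilon_j^2)$ and $1+\hat\epsilon_j^2\asymp1+\epsilon_j^2$. Summing over $j$ gives, for $0\le r\le3$,
$$1\lesssim\hat v_t\asymp v_t\lesssim H_t,\qquad|\nabla^rv_t|\lesssim v_tH_t^\kappa,\qquad|\nabla^r(\hat v_t-v_t)|\lesssim v_tH_t^\kappa\bar e_t.\tag{B.9}$$

The sequences $v_t^0=v_t(\vartheta_i)$ and $\sigma_t^2$ solve the same recursion, so $|v_t^0-\sigma_t^2|\lesssim\rho^tH_1$. Together with (B.9), this proves (B.8).

The $t$th term of $\mathcal L$ has gradient $(1-\epsilon_t^2/v_t)\nabla v_t/v_t$. By (B.9), Cauchy–Schwarz and (B.2),
$$|\nabla(\hat{\mathcal L}-\mathcal L)|\lesssim\frac1n\sum_tH_t^{1+2\kappa}\bar e_t\lesssim\|e\|_n.$$
It is therefore enough to prove (B.7) for $\mathcal L$. With $\phi(x)=x-1-\log x$, we have the identity
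$$\mathcal L(\vartheta)-\mathcal L(\vartheta_i)=\frac1n\sum_t\phi\Big(\frac{v_t^0}{v_t}\Big)+\frac1n\sum_t(\epsilon_t^2-v_t^0)\Big(\frac1{v_t}-\frac1{v_t^0}\Big).\tag{B.10}$$

*Step 2: the first sum.* Let $\mathcal A$ and $\mathcal B$ be the lag polynomials of $\vartheta$, and let $\zeta_t=(1,\epsilon_{t-1}^2,\dots,\epsilon_{t-m-s}^2)^T$. For $t>L$, the recursions give
$$\mathcal B\mathcal B_i\,(v_t-v_t^0)=\mathcal B_i(1)\alpha_0-\mathcal B(1)\alpha_{i0}+(\mathcal B_i\mathcal A-\mathcal B\mathcal A_i)\,\epsilon_t^2=:\chi^T\zeta_t .$$
The vector $\chi$ is linear in $\vartheta-\vartheta_i$. If $\chi=0$, then $\mathcal B_i$ divides $\mathcal B$ by coprimality. Degrees and constant terms force $\mathcal B=\mathcal B_i$, and then $\vartheta=\vartheta_i$. Thus $|\chi|\gtrsim|\vartheta-\vartheta_i|$.

Next, $E|\chi^T\zeta_t|\gtrsim|\chi|$ for every vector $\chi=(\chi_0,\chi_1,\dots)$. To see this, note that $\inf_xE|\nu^2-x|\ge E|\nu^2-1|/2$. Conditioning on the past of $\epsilon_{t-1}$ then gives $|\chi_1|\lesssim E|\chi^T\zeta_t|$. Deleting the term $\chi_1\epsilon_{t-1}^2$ therefore increases the expectation by at most a constant factor. Repeat for the remaining lags, and finally for $\chi_0$.

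Lemma 1, applied to $\min(|\chi^T\zeta_t|,\sqrt n)$ for unit $\chi$, transfers this lower bound to the sample. By Cauchy–Schwarz and (B.2),
$$|\vartheta-\vartheta_i|\lesssim\frac1n\sum_{t>L}|\chi^T\zeta_t|\lesssim\frac1n\sum_t|v_t-v_t^0|\lesssim\Big\{\frac1n\sum_t\frac{(v_t-v_t^0)^2}{H_t^2}\Big\}^{1/2}.$$
Since $\phi(x)\ge(\sqrt x-1)^2$, we have $\phi(v_t^0/v_t)\gtrsim(v_t-v_t^0)^2/H_t^2$. The first sum in (B.10) is thus $\gtrsim|\vartheta-\vartheta_i|^2$.

*Step 3: the second sum.* Drop the terms with $t\le L$, and replace $\epsilon_t^2-v_t^0$ by $\epsilon_t^2-\sigma_t^2$ in the rest. The cost is $O(LM^{1+\kappa}/n)|\vartheta-\vartheta_i|$, which is $O(K^{-2})|\vartheta-\vartheta_i|$ by (B.1). What remains is $\mathcal M(\vartheta)-\mathcal M(\vartheta_i)$, where
$$\mathcal M(\vartheta)=\frac1n\sum_{t>L}\frac{\epsilon_t^2-\sigma_t^2}{v_t(\vartheta)}.$$

The entries of $n\nabla\mathcal M$ and $n\nabla^2\mathcal M$ are martingale sums for the individual's own filtration, with $V\lesssim\sum_tH_t^{2+4\kappa}\lesssim n$. Lemma 2 gives $|\nabla\mathcal M|+|\nabla^2\mathcal M|\lesssim\sqrt{\log n/n}$ on $\bar\Omega$. Set $S_i=\nabla\mathcal M(\vartheta_i)$. The Taylor remainder is $o(1)|\vartheta-\vartheta_i|^2$ and is absorbed by Step 2. This proves (B.7).

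Finally, $S_i=n^{-1}\sum_{t>L}(\nu_{it}^2-1)W_{it}$, where $W_{it}=\sigma_{it}^2\nabla(1/v_{it})(\vartheta_i)$ is predictable. W.h.p., $|W_{it}|\lesssim M^\kappa=o(\sqrt K)$, so we may replace $W_{it}$ by $W_{it}1\{|W_{it}|\le\sqrt K\}$. By (A.1), $p^{-1}\sum_{i\in g}S_i$ then has second moment $O(K/(pn))$. ∎

### B.5 The factor covariance

**Lemma 5.** $|\hat\Sigma_x(X_n)-\Sigma_x(X_n)|=O_p(h^2)$.

*Proof.* It suffices to work on $\{X_n\in\mathcal C\}$ for an arbitrary compact $\mathcal C\subset\mathcal U$. Let $G(x)$ be an entry of $x$ or $xx^T$, and let $\Gamma(u)=E\{G(X_t)\mid X_{t-1}=u\}$. Put $k_t(u)=k(|X_{t-1}-u|/h)/(nh^q)$, which is $O(h^4)$. By Lemma 1, $\sum_tk_t(u)\gtrsim1$ on $\mathcal C$ w.h.p.

The last $L$ terms of the centred numerator contribute $O(Lh^4)=o(h^2)$. The rest is
$$N(u)=\sum_{t\le n-L}k_t(u)\{G(X_t)-\Gamma(X_{t-1})\}+\sum_{t\le n-L}k_t(u)\{\Gamma(X_{t-1})-\Gamma(u)\}.$$
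The first sum is a martingale with second moment $O(h^4)$. The second has mean $O(h^2)$, by symmetry of the kernel and the Lipschitz density. Its variance is $O(Lh^6)$, by Cauchy–Schwarz for lags up to $L$ and mixing beyond. Hence $EN(u)^2\lesssim h^4$ on $\mathcal C$.

Divide $\mathcal C$ into polynomially many cells, with representatives $u_j$, on each of which $N$ varies by at most $h^2$. Since $N$ involves only times up to $n-L$,
$$P\{X_n\in\mathcal C,\ |N(X_n)|>(\lambda+1)h^2\}\le\sum_j\big[P(X_n\in\text{cell }j)P\{|N(u_j)|>\lambda h^2\}+\alpha(L)\big].$$
The right side is at most $C\lambda^{-2}+o(1)$. ∎

### B.6 Completion of the proofs

The matrix step is the familiar one of Fan et al. (2008) and Guo et al. (2017). With $\Psi=\hat\Phi-\Phi$,
$$\hat\Sigma-\Sigma=\Phi(\hat\Sigma_x-\Sigma_x)\Phi^T+\Phi\hat\Sigma_x\Psi^T+\Psi\hat\Sigma_x\Phi^T+\Psi\hat\Sigma_x\Psi^T+\hat\Sigma_0-\Sigma_0.$$
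Since $\Sigma\succeq c(\Phi\Phi^T+\mathrm{Id})$, both $\Sigma^{-1/2}$ and $\Sigma^{-1/2}\Phi$ have bounded operator norm. The matrix $\hat\Sigma_x$ is bounded as well. By Lemma 5,
$$\|\hat\Sigma-\Sigma\|_\Sigma^2\lesssim p^{-1}\big\{O_p(h^4)+|\Psi|^2+|\Psi|^4+|\hat\Sigma_0-\Sigma_0|^2\big\}.\tag{B.11}$$

*Proof of Theorem 1.* Here $K/n\asymp K^{-4}$, so Proposition 1 gives $p^{-1}|\Psi|^2=O_p(K^{-4})$ and $|e_{it}|\lesssim R_{it}\lesssim r_n$. By (B.7), $|\hat\vartheta_i-\vartheta_i|\lesssim\|e_i\|_n+K^{-2}$.

Put $U_i=(\|e_i\|_n+\bar e_{i,n+1}+K^{-2})^2$. By Proposition 1, its average over $i\le p$ is $O_p(K^{-4})$ and its maximum is $O_p(K^{-4}\log n)$. With $\pi=(2+2\kappa)/d<1$, (B.8) and Hölder's inequality give
$$p^{-1}|\hat\Sigma_0-\Sigma_0|^2\lesssim\Big(\frac1p\sum_iH_{i,n+1}^d\Big)^\pi\big(\max_iU_i\big)^\pi\Big(\frac1p\sum_iU_i\Big)^{1-\pi}=O_p(K^{-4}\log^\pi n).$$
Substitution in (B.11) completes the proof. ∎

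*Proof of Theorem 2.* By Proposition 1 and (A6)(ii), the index and spline estimates sorted in Stage 2 are uniformly within $O_p(r_n)$ of the values in (A7). Lemma 4 shows that Stage 3 uses the true ties w.h.p. Since $K/(pn)\asymp K^{-4}$, Proposition 1 now gives $\max_{i,t}|e_{it}|=o_p(1)$ and
$$p^{-1/2}|\Psi|+\max_i\big(\|e_i\|_n+\bar e_{i,n+1}\big)=O_p(K^{-2}).$$

By (B.7), the initial GARCH estimates have uniform error $O_p(\sqrt{\log n/n}+K^{-2})=O_p(r_n)$. Lemma 4 recovers their groups too.

Under the true ties, $\hat\vartheta_i-\vartheta_i$ depends only on the type, and the largest squared error is at most a constant times the average. Averaging (B.7) over $i$ therefore gives
$$\max_i|\hat\vartheta_i-\vartheta_i|\lesssim\sum_g\Big|\frac1p\sum_{i\in g}S_i\Big|+\max_i\|e_i\|_n+K^{-2}=O_p(K^{-2}).$$

By (B.8), $p^{-1}|\hat\Sigma_0-\Sigma_0|^2=O_p(K^{-4})$. Thus (B.11) is $O_p(p^{-1}h^4+K^{-4}+pK^{-8})$. The last term is $O(K^{-4})$ because $p\lesssim n$. ∎
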